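# Worst-Case Solution Quality of Penalty Decomposition Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how far from optimal the points computed by the penalty decomposition (PD) methods of Lu and Zhang can be. We first consider $l_0$-regularized minimization of a nonnegative, smooth, strongly convex function with condition number $\kappa$. We construct an instance on which the PD method misses the optimal value by a factor of order $\kappa/\ln^2\kappa$, however small the initial penalty parameter is and however slowly it grows. For least squares we obtain a factor $\kappa^{1-o(1)}$. We then show that the order $\kappa/\ln^2\kappa$ is never exceeded if the initial penalty parameter is at most the modulus of strong convexity. The loss comes from deleting indices from the support: once deletion is forbidden, the worst-case factor becomes $\Theta(\sqrt\kappa)$. Finally, under a cardinality bound $r$ and for $\kappa\ge2$, the worst-case ratio of the best PD value to the best $s$-sparse value is $1+\Theta(\min\{\tau,\tau^2\})$, where $\tau=\kappa\sqrt{s/r}$.

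## 1 Introduction

Sparse solutions are sought in regression, classification, signal recovery and network pruning. In these applications one has a nonnegative loss $f$ and solves one of the problems

$$F^*=\min_{x\in\mathbb R^n}\{F(x):=f(x)+\nu\|x\|_0\},\tag{1}$$

$$\min_{x\in\mathbb R^n}\{f(x):\ \|x\|_0\le r\}.\tag{2}$$

Lu and Zhang [10] proposed penalty decomposition (PD) methods for these problems and for versions with further constraints. The methods duplicate the variable, penalize the difference between the copies, and apply block coordinate descent (BCD) while the penalty parameter grows geometrically. The same scheme is used in model compression [3].

For convex $f$, it is shown in [10] that accumulation points are local minimizers, provided in the case of (2) that they have exactly $r$ nonzeros. The experiments there generally give better objective values than $l_1$ relaxation at equal sparsity. Later work allows inexact steps and other constraints [6, 7, 11], with stationarity as the conclusion. Local optimality says little here, since the minimizer of $f$ over any coordinate subspace is a local minimizer of (1). We know of no published bound, upper or lower, on the approximation ratio of these methods.

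More is known about other algorithms for (2). Iterative hard thresholding [2] reaches the best $s$-sparse value when $r$ is of order $\kappa^2s$, and it needs this order [5, 9]. Adaptive regularization reduces the order to $\kappa s$ [1]. For restricted condition numbers, the exponent of $\kappa$ cannot be lowered further under a complexity hypothesis [8]. Approximation algorithms based on convex relaxation are studied in [13].

In this paper we find the best guarantee that can be added to the theory of [10] for smooth strongly convex $f$. Our main result is that, for each fixed growth factor of the penalty parameter, the worst-case approximation ratio of the PD method for (1) is

$$\Theta(\kappa/\ln^2\kappa).$$

For comparison, hard thresholding with step $1/\kappa$ stays at the origin when $f(x)=\frac12(x-c)^2$ and $c^2<2\kappa\nu$, so its ratio is at least $\kappa$. Continuation improves on this value by only two logarithms.

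In our example the iterate always has a zero where a good sparse solution has a nonzero. As the threshold falls, that entry is about to be readmitted. Before this happens, the residual drives an entry twice as large to zero, and the new zero takes over the role of the old one. This repeats for about $\ln\kappa$ rounds. We also show that the same iteration has ratio $\Theta(\sqrt\kappa)$ once deletions are forbidden, so the lower bound is not explained by the difficulty of (1). For (2), we show that no ratio $r/s$ guarantees that the PD method reaches the best $s$-sparse value, and we find the order of the remaining gap.

The paper proceeds as follows. Subsection 1.1 fixes notation, and Section 2 recalls the methods and derives some basic estimates. Sections 3 and 4 contain the lower and upper bounds for (1). Section 5 treats (2), and Section 6 lists what remains open.

### 1.1 Notation

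The Euclidean norm is $\|\cdot\|$, the projection onto a closed convex set $C$ is $\mathcal P_C$, and $x_T$ is the subvector indexed by $T$. We write $\mathcal F_\kappa$ for the class of nonnegative, $1$-strongly convex functions with $\kappa$-Lipschitz gradient, in any dimension. A general modulus $\mu$ reduces to this case on dividing $f$, $\nu$, the penalty parameters and the tolerances by $\mu$.

## 2 The PD methods and some basic estimates

In this section we state the methods of [10] for (1) and (2) and prove two lemmas.

Let $\psi(y)=\nu\|y\|_0$ for (1), and let $\psi$ be the indicator function of $\{\|y\|_0\le r\}$ for (2). Put $F=f+\psi$ and

$$p_\rho(x,y)=f(x)+\psi(y)+\frac\rho2\|x-y\|^2,\qquad F_\rho(y)=\min_xp_\rho(x,y).$$

Throughout, $\epsilon_k\downarrow0$, $\sigma>1$, and $\{\rho_k\}$ is a positive sequence increasing to infinity with $\rho_{k+1}\le\sigma\rho_k$. The choice in [10] is $\rho_k=\sigma^k\rho_0$.

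**Penalty decomposition method for (1) and (2):**

Choose a starting point $y$, a feasible point $x^{\rm feas}$, and a finite $\Upsilon\ge\max\{F(x^{\rm feas}),F_{\rho_0}(y)\}$. Set $k=0$.

1) (Stage $k$.) With $\rho=\rho_k$, perform BCD steps:
   - 1a) Compute $x=\arg\min p_\rho(\cdot,y)$.
   - 1b) Compute $y^+\in\operatorname{Arg\,min}p_\rho(x,\cdot)$.
   - 1c) If $\|\nabla_xp_\rho(x,y^+)\|\le\epsilon_k$, set $(x^k,y^k)=(x,y^+)$ and go to 2). Otherwise set $y=y^+$ and go to 1a).
2) If $F_{\rho_{k+1}}(y^k)>\Upsilon$, reset $y=x^{\rm feas}$. Otherwise set $y=y^k$.
3) Increase $k$ by one and go to 1).

**end**

For (1), step 1b) keeps $x_i$ if $\rho x_i^2>2\nu$ and replaces it by zero if $\rho x_i^2<2\nu$. For (2), it keeps $r$ entries of largest magnitude. Ties may be broken arbitrarily. In both cases $d^k=x^k-y^k$ satisfies $\langle d^k,x^k\rangle=\|d^k\|^2$.

Step 1a) gives $y=x+\nabla f(x)/\rho$, so the test in 1c) reads

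$$\rho\|y^+-y\|\le\epsilon_k.\tag{3}$$

Every stage is finite. Indeed, strong convexity of $p_\rho(\cdot,y)$ makes the successive differences of $x$ square summable, and $y$ is a Lipschitz function of the $x$ it generates.

Since $F_\rho(x^{\rm feas})\le\Upsilon$, we have, with or without a reset,

$$p_{\rho_{k+1}}(x^{k+1},y^{k+1})\le F_{\rho_{k+1}}(y^k)\le p_{\rho_{k+1}}(x^k,y^k).\tag{4}$$

Also $p_{\rho_k}(x^k,y^k)\le\Upsilon$, so $d^k\to0$. We state our results for the sparse iterates $y^k$.

**Lemma 2.1.** *Let $f\in\mathcal F_\kappa$.*

*(a) For every $z$ and $k$,*

$$f(x^k)+\rho_k\langle d^k,x^k-z\rangle+\tfrac14\|x^k-z\|^2\le f(z)+\epsilon_0^2.\tag{5}$$

*(b) If $\rho_k\le\rho\le\rho_{k+1}$ and $l\ge k$, then $F(y^l)\le(1+\kappa/\rho)F_\rho(y^k)$.*

*Proof.* We have $\nabla f(x^k)=e-\rho_kd^k$ with $\|e\|\le\epsilon_0$. Statement (a) follows from strong convexity and $\langle e,z-x^k\rangle\ge-\epsilon_0^2-\frac14\|z-x^k\|^2$.

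For (b), let $x$ minimize $p_\rho(\cdot,y)$. The derivative of $F_\rho(y)$ in $\rho$ is $\|\nabla f(x)\|^2/(2\rho^2)$. As $f(x)\ge\|\nabla f(x)\|^2/(2\kappa)$, we also have $F_\rho(y)\ge\frac12(1/\kappa+1/\rho)\|\nabla f(x)\|^2$. Hence $(1+\kappa/\rho)F_\rho(y)$ is nonincreasing in $\rho$, and its limit is $F(y)$. Combining this with (4) proves (b). ∎

The examples for (1) have the form

$$f(x)=\frac12\|x-c\|^2+\frac{\kappa-1}2\operatorname{dist}^2(x,C),\tag{6}$$

where $C$ is closed and convex and contains $c$. Such an $f$ lies in $\mathcal F_\kappa$, and $f(c)=0$.

**Lemma 2.2.** *For the function (6), step 1a) gives $x=(1-\theta)v+\theta\mathcal P_C(v)$, where*

$$v=c+\beta(y-c),\qquad\beta=\frac\rho{1+\rho},\qquad\theta=\frac{\kappa-1}{\kappa+\rho}.$$

*Moreover, $(1-\beta)\sqrt\rho\le\frac12$ and $\theta\sqrt\rho\le\frac12\sqrt\kappa$. If $\kappa\ge\max\{3,\rho\}$, then $\theta\ge\frac13$.*

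*Proof.* This $x$ has the same projection as $v$. So $\nabla_xp_\rho(x,y)=(1+\rho)(x-v)+(\kappa-1)(x-\mathcal P_C(v))=0$. The inequalities follow directly from the definitions. ∎

## 3 Lower bounds for problem (1)

In this section we construct instances of (1) on which the PD method performs badly. The starting point and $x^{\rm feas}$ are the origin, and $\Upsilon$ is any admissible value. We assume $\epsilon_0\le1$. This costs no generality, since replacing $(f,\nu)$ by $(t^2f(\cdot/t),t^2\nu)$ multiplies all iterates and gradients by $t$.

In both examples a vector consists of $m$ leading entries and a *tail*. The vector $c$ has positive leading entries and zero tail, so

$$F^*\le F(c)=\nu m.$$

We use the coordinates $\xi_i(x)=1-x_i/c_i$ for $i\le m$, and abbreviate $\xi(y)$ to $\xi$. Thus $\xi_i=1$ means $y_i=0$.

### 3.1 A lower bound of order $\kappa/\ln^2\kappa$

Let $\kappa\ge196\sigma$, and let $m\ge1$ be the largest integer with $49\sigma m4^m\le\kappa$. Set

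$$c_i=2^i,\qquad b_i=49mc_i^2,\qquad\gamma=\frac1{2m},\qquad\nu=450\sigma m.$$

Then $\sigma b_m\le\kappa<8\sigma b_m$ and $\sqrt{2\nu}=30\sqrt{\sigma m}$. The tail has $\lceil\kappa\rceil$ entries, and $u$ is the unit vector of that dimension with equal positive entries. Define $f$ by (6) with

$$C=\{x:\ h(\xi(x))\le\langle u,\operatorname{tail}(x)\rangle\},\qquad h(\xi)=\max_i\xi_i-\gamma\sum_i\xi_i.$$

Maxima of coordinates are a classical device in lower bounds [12]. Here the linear term drives entries toward zero, and the maximum transfers the gradient to the entries that arrive there. Let $Q=\{y:0\le y\le c\}$.

**Lemma 3.1.** *Let $y\in Q$ with $y_j=0$ for some $j\le m$. Let $0<\beta\le1$ and $v=c+\beta(y-c)$. Then $\mathcal P_C(v)$ has tail $\lambda u$, and $\zeta=\xi(\mathcal P_C(v))$ satisfies*

$$\zeta_i=\min\{M,\ \beta\xi_i+\lambda\gamma/c_i^2\},\tag{7}$$

*where $M>0$, $\ \beta-c_j^{-2}\le M\le\beta$ and $M/2\le\lambda\le M$. In particular, $\zeta_j=M$.*

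*Proof.* Since $h(\beta\xi)\ge\beta/2$, the point $v$ is outside $C$. The optimality conditions of the projection give a multiplier $\lambda>0$ such that the tail is $\lambda u$, $h(\zeta)=\lambda$, and

$$\zeta_i=\beta\xi_i+\lambda(\gamma-a_i)/c_i^2.$$

Here $a$ is a probability vector supported where $\zeta$ attains its maximum $M$. This proves (7).

Some $a_i$ is at least $1/m>\gamma$, so $M\le\beta$. If $M\le0$, then (7) makes every $\zeta_i$ equal to $M$, and $\lambda=M/2\le0$, which is false. Hence $M>0$ and $0\le\zeta_i\le M$, which gives $M/2\le h(\zeta)\le M$. Finally, $\xi_j=1$ and (7) give $M=\zeta_j\ge\beta-\lambda/c_j^2\ge\beta-c_j^{-2}$. ∎

**Theorem 3.2.** *On this instance, which depends only on $\kappa$ and $\sigma$, every run of the PD method satisfies*

$$F(y^k)\ge f(y^k)\ge\frac{\kappa}{4000\,\sigma\ln^2\kappa}\,F^*$$

*for all large $k$. No condition on $\rho_0$ is needed.*

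*Proof.* Call $j\le m$ a *guard* for $(y,\rho)$ if $y\in Q$, $y_j=0$, and

$$(j=1\text{ or }\rho\ge b_j)\quad\text{and}\quad(j=m\text{ or }\rho<\sigma b_{j+1}).$$

We first show that a BCD step preserves a guard $j$. By Lemmas 2.2 and 3.1,

$$\xi(x)=(1-\theta)\beta\xi+\theta\zeta\in[0,1]^m.\tag{8}$$

The tail entries of $x$ lie between $0$ and $\theta/\sqrt\kappa\le1/(2\sqrt\rho)$, so they are set to zero. Hence $y^+\in Q$. Also

$$x_j=c_j\big(1-\beta+\theta(\beta-M)\big)\le c_j(1-\beta)+\theta/c_j.$$

We have $\sqrt\rho\,c_j(1-\beta)\le1$, because either $c_j=2$ or $c_j^2\le\rho$. We have $\theta\sqrt\rho/c_j\le14\sqrt{\sigma m}$, because $\rho<196\sigma mc_j^2$ if $j<m$, and $\theta^2\rho\le\kappa/4<2\sigma b_m$ if $j=m$. Thus $\sqrt\rho\,x_j<\sqrt{2\nu}$ and $y_j^+=0$.

We next consider the last BCD step of a stage. Suppose that $j<m$ is a guard for $(y,\rho)$ and that $\rho\ge b_i$, where $i=j+1$. We claim that $i$ is also a guard for $(y,\rho)$.

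Since $b_i\le\rho<\sigma b_i\le\kappa$, we have $\theta\ge\frac13$, $M\ge\frac12$ and $\lambda\ge\frac14$. Suppose that $y_i^+\ne0$, so that $y_i^+=x_i$. By (3) and (8),

$$\theta(\zeta_i-\beta\xi_i)=\xi_i(x)-\xi_i+(1-\beta)\xi_i\le2/\rho,$$

so $\zeta_i-\beta\xi_i\le6/\rho$. On the other hand, $\lambda\gamma/c_i^2\ge49/(8b_i)>6/\rho$. Therefore (7) forces $\zeta_i=M$, and (8) gives

$$\xi_i(x)\ge M-6/\rho\ge1-7/\rho-4/c_i^2.$$

It follows that

$$0\le\sqrt\rho\,x_i\le7c_i/\sqrt\rho+4\sqrt\rho/c_i\le1+28\sqrt{\sigma m}<\sqrt{2\nu},$$

contradicting $y_i^+\neq0$. So $y_i^+=0$, and (3) gives $|y_i|\le1/\rho$. Every nonzero entry of $y$ has survived step 1b) with a parameter at most $\rho$, and so is at least $\sqrt{2\nu/\rho}>1/\rho$. Hence $y_i=0$, which proves the claim.

Let $j_k$ be the largest $j\le m$ with $b_j\le\rho_k$, or $1$ if there is none. If stage $k$ starts at the origin, then $j_k$ is a guard. If it starts with any guard, the first paragraph and repeated use of the claim show that $j_k$ is a guard for $(y^k,\rho_k)$. Since $\rho_{k+1}\le\sigma\rho_k$, it is also a guard for $(y^k,\rho_{k+1})$. By induction, $y^k\in Q$ and $y^k_m=0$ for all large $k$.

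Lemma 3.1 with $\beta=1$ now gives $\operatorname{dist}(y^k,C)\ge\lambda\ge\frac38$. Hence $f(y^k)\ge9(\kappa-1)/128\ge\kappa/16$. The conclusion follows from $F^*\le450\sigma m^2$ and $m\le\ln\kappa/\ln4$. ∎

**Remark 3.3.** It is suggested in [10] to restart BCD within a stage after zeroing the smallest nonzero entry of $y^k$. Zeroing entries preserves every guard, so Theorem 3.2 also holds with these restarts.

### 3.2 A lower bound for least squares

In this subsection $C$ is an affine subspace, so $f$ is a least squares objective. We replace the maximum by a residual that turns slowly and loses little length. Slow turning of this kind appears in Hundal's example for alternating projections [4].

**Theorem 3.4.** *There is an absolute constant $K$ with the following property. For every $\sigma$ and all sufficiently large $\kappa$, there are a quadratic $f\in\mathcal F_\kappa$ and $\nu>0$ such that every run with $\rho_0\le1$ has $y^k=0$ for all large $k$, while*

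$$F(0)\ge\kappa\exp\big(-K\sqrt{\ln\kappa\,\ln\ln\kappa}\big)F^*.$$

*Proof.* Let $N$ be an integer that is sufficiently large in terms of $\sigma$. Put

$$m=N^2,\quad\Lambda=m^8,\quad\nu=\Lambda^{2N+1},\quad c_i^2=\nu\Lambda^{i-1},\quad b_i=m^3\nu\Lambda^i.$$

We first treat $\kappa=b_m$.

*The instance.* Let $e_0,\dots,e_{N+1}$ be an orthonormal basis of $\mathbb R^{N+2}$. For $i=qN+t$ with $0\le t<N$, set

$$U_i=\cos\frac{t\pi}{2N}\,e_q+\sin\frac{t\pi}{2N}\,e_{q+1}.$$

Then $\langle U_i,U_{i+1}\rangle=\omega:=\cos\frac\pi{2N}$, and $U_i\perp U_l$ when $|i-l|\ge2N$. Let $R_0=0$, and for $i\geq1$ let $R_i=\omega^{2i}U_i$ and $w_i=R_i-R_{i-1}$. Since $\omega^{4m}\to e^{-\pi^2/2}$ and $1-\omega\sim\pi^2/(8m)$, we have

$$\|w_i\|\le2,\qquad\|R_m\|^2\ge\tfrac1{200},\qquad-\langle w_i,R_i\rangle=\omega^{4i-1}(1-\omega)\ge m^{-2}\quad(2\le i\le m).\tag{9}$$

Let $A_0$ have columns $w_i/c_i$ for $i\le m$, so that $A_0A_0^T\preceq I$. Append $m^2\kappa$ copies of $(I-A_0A_0^T)^{1/2}/(m\sqrt\kappa)$ to obtain a matrix $A$ with $AA^T=I$. Take $C=\{x:A(x-c)=0\}$ in (6).

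For $y$ with zero tail, put $R=A(c-y)=\sum_i\xi_iw_i$. Lemma 2.2 gives $x=v+\beta\theta A^TR$, and hence

$$\xi_i(x)=\beta\big(\xi_i-\theta\langle w_i,R\rangle/c_i^2\big).\tag{10}$$

*The invariant.* Say that $(y,\rho)$ is in *state* $j\in\{1,\dots,m\}$ if $y$ has zero tail and

- (i) $\xi_i=1$ for $i\le j$;
- (ii) $-2m/\|w_{j+1}\|\le\xi_{j+1}\le1$, if $j<m$;
- (iii) for $i\ge j+2$, either $|\xi_i|\le\frac34$, or $\xi_i=1$ and $\rho\le1$;
- (iv) $\rho>b_{j-1}$ if $j>1$, and $\rho\le b_j$ if $j<m$.

The run starts in state 1. We show that a BCD step preserves state $j$.

In this state $\|R\|\le4m$. So the tail entries of $x$ have magnitude at most $2/\sqrt\rho$ and are set to zero. The vector $R$ is a combination of $U_j,\dots,U_m$, so $\langle w_i,R\rangle=0$ for $i\le j-2N$. For the other $i$ we have $|\langle w_i,R\rangle|\le8m$ and $\theta^2\rho/c_i^2\le b_j/c_i^2\le\nu m^{-5}$. Thus

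$$\sqrt\rho\,\theta|\langle w_i,R\rangle|/c_i\le\sqrt\nu/2\qquad\text{for all }i\le m.\tag{11}$$

For $i\le j$ we also have $\sqrt\rho\,c_i(1-\beta)\le\sqrt\nu/2$, since either $c_i^2=\nu$ or $c_i^2\le\rho$. So $\sqrt\rho\,|x_i|\le\sqrt\nu$, and (i) is preserved.

For $i=j+1$, (10) and (11) give $\sqrt\rho\,x_i\ge-\sqrt\nu/2$, so $y_i^+\ge0$. Put $R'=R-\xi_iw_i$ and $\eta=\theta\|w_i\|^2/c_i^2\in[0,1]$. Since $\|R'\|\le2m$,

$$\|w_i\|\xi_i(x)=\beta\big[(1-\eta)\|w_i\|\xi_i-\eta\langle w_i/\|w_i\|,R'\rangle\big]\ge-2m.$$

So (ii) is preserved.

For $i\ge j+2$, condition (iv) gives

$$\rho|\langle w_i,R\rangle|/c_i^2\le8m^{-4}.\tag{12}$$

As $\beta=(1-\beta)\rho$, we get $|\xi_i(x)|\le\beta|\xi_i|+(1-\beta)/2\le\frac34$ in both cases of (iii). Then $x_i\ge c_i/4$, and this entry is kept whenever $\rho>1/\sigma$. So (iii) is preserved, and it remains true when $\rho$ is replaced by the next penalty parameter.

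*Change of state.* Suppose that stage $k$ is in state $j<m$ and $\rho_{k+1}>b_j$. Then $\rho=\rho_k>b_j/\sigma$. At the last BCD step, (3) and (10) show that every $i$ with $y_i^+\neq0$ satisfies

$$\big|\xi_i+\rho\theta\langle w_i,R\rangle/c_i^2\big|\le2/c_i\le m^{-4}.\tag{13}$$

With (12), this gives $|\xi_l|\le9m^{-4}$ for $l\ge j+2$. Now let $i=j+1$. Since

$$R=R_i-(1-\xi_i)w_i+\sum_{l>i}\xi_lw_l,$$

(9) yields $-\langle w_i,R\rangle\ge m^{-2}-36m^{-3}\ge\frac12m^{-2}$. Moreover $\theta\ge\frac13$ and $\rho/c_i^2>m^3/\sigma$. If $y_i^+\ne0$, then (13) would give $\xi_i\ge m/(6\sigma)-1>1$, contrary to (ii). So $y^k_{j+1}=0$, and $(y^k,\rho_{k+1})$ is in state $j+1$. If instead $\rho_{k+1}\le b_j$, it remains in state $j$.

*Resets.* In a state $j<m$, (ii) and (9) give $|\xi_{j+1}|\le2m^3$. Evaluating $p_\rho(\cdot,y)$ at $\mathcal P_C(y)$, we find

$$F_\rho(y)\le\nu m+\tfrac12\|y-c\|^2+\tfrac\rho2\|R\|^2\le m^7c_m^2.$$

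This is less than $\Upsilon$, because $\Upsilon\ge F(0)\ge(\kappa-1)/400$ and $\kappa=m^{11}c_m^2$. In state $m$ we have $y=0$, and a reset changes nothing.

The run therefore reaches state $m$ and stays there, and $F(0)/F^*\ge(\kappa-1)/(400\nu m)$. Here $\ln\kappa\sim16N^2\ln N$ and $\ln(\nu m)=O(N\ln N)$. For general $\kappa$, use the largest $N$ with $b_m\le\kappa$. This loses another factor $\exp(O(N\ln N))$, and the conclusion follows. ∎

## 4 Upper bounds for problem (1)

In this section we show that Theorem 3.2 has the correct order, and that the order drops when deletions are forbidden. Throughout, $f\in\mathcal F_\kappa$, $\rho_0\le1$, and the starting point is arbitrary. Let $z$ solve (1), and put $s=\|z\|_0$ and $\Phi=F^*+\epsilon_0^2$.

We drop the index $k$ from $x^k,y^k,d^k$ when it is clear. Then $d_i^2\le2\nu/\rho_k$, and (5) reads

$$f(x)+\sum_iE_i\le f(z)+\epsilon_0^2,\qquad E_i:=\rho_kd_i(x_i-z_i)+\tfrac14(x_i-z_i)^2.\tag{14}$$

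### 4.1 A matching upper bound

The proof uses two facts. A large residual requires large missing entries of $z$, and these force $p_\rho/\rho$ to decrease. In addition, each entry of $z$ contributes significantly only over a bounded range of $\ln\rho$.

**Theorem 4.1.** *There is an absolute constant $K$ such that, for all large $k$,*

$$F(y^k)\le\frac{K\sigma\kappa}{(1+\ln\kappa)^2}\,(F^*+\epsilon_0^2).$$

*Proof.* Put $\Psi=\sigma\Phi$. For $t\ge0$, let $k$ satisfy $\rho_k\le e^t<\rho_{k+1}$, so that $1/\rho_k\le\sigma e^{-t}$. Define

$$B(t)=f(x)+\nu\|y\|_0,\qquad V(t)=e^{-t}p_{e^t}(x,y)=e^{-t}B(t)+\tfrac12\|d\|^2.$$

Between the points $\ln\rho_k$ we have $V'=-e^{-t}B$. By (4), all jumps of $V$ are downward.

We first bound $V(0)$, where $1/\sigma\le\rho_k\le1$. If $z_i=0$, then $E_i\ge x_i^2/4$, and hence $\nu\|y_i\|_0+d_i^2/2\le2E_i$. If $z_i\ne0$, then $E_i\ge-\rho_k^2d_i^2\ge-2\nu$, and $\nu\|y_i\|_0+d_i^2/2\le\sigma\nu$. So (14) gives

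$$V(0)\le2(f(z)+\epsilon_0^2+2\nu s)+\sigma\nu s\le5\Psi.\tag{15}$$

Now let $t\ge0$ and $T=\{i:z_i\ne0,\ y_i=0\}$. From (5) and $\langle d,x\rangle=\|d\|^2$ we obtain

$$\tfrac12\|d\|^2\le\tfrac12e^{-t}\Psi+\sqrt{\sigma\nu e^{-t}/2}\ \|z_T\|_1.\tag{16}$$

Comparing $x$ and $z$ with the minimizer of $f$ gives $\|x-z\|\le\sqrt{2f(x)}+\sqrt{2f(z)}$. Also $\|x_T\|\le\sqrt{2\sigma\nu s}$. Hence $\|z_T\|\le\sqrt{2B}+2\sqrt\Psi$, and so $\|z_T\|^2\le4B+8\Psi$.

Set

$$\alpha(t)=\frac{30}{t+30},\qquad\lambda(t)=\alpha(t)\sqrt{\sigma\nu e^t/2},\qquad\chi(t)=\sum_{i:\,|z_i|\le\lambda(t)}\frac{|z_i|}{\lambda(t)}.$$

Since $(\ln\lambda)'\ge\frac13$, each nonzero $z_i$ contributes at most $3$ to $\int_0^\infty\chi\,dt$. So this integral is at most $3s$. Substituting $\|z_T\|_1\le\|z_T\|^2/\lambda+\lambda\chi$ into (16) and using $\alpha\le1$, we get

$$V\le\frac{e^{-t}}\alpha(5B+9\Psi)+\frac{\alpha\sigma\nu}2\chi.\tag{17}$$

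Let $\ell=\ln\kappa$ and $J=\int_0^\ell(t+30)^2V\,dt$. As the jumps of $V$ are downward, integration by parts gives

$$\int_0^\ell(t+30)^3e^{-t}B\,dt\le30^3V(0)+3J.$$

Multiplying (17) by $(t+30)^2$ and integrating therefore yields

$$J\le\frac16\big(30^3V(0)+3J\big)+\frac{3\Psi}{10}\int_0^\infty(t+30)^3e^{-t}dt+45(\ell+30)\sigma\nu s.$$

By (15), $J=O((1+\ell)\Psi)$. Since $V$ is nonincreasing, $V(\ell)\le3J/\ell^3$. Using this for $\ell\ge1$ and (15) for $\ell<1$, we obtain $V(\ell)=O(\Psi/(1+\ell)^2)$. Finally, Lemma 2.1(b) with $\rho=\kappa$ bounds $F$ at all later iterates by $2\kappa V(\ell)$. ∎

### 4.2 The method without deletions

In this subsection we modify the method. Let $S_0=\emptyset$ and $S_{k+1}=S_k\cup\operatorname{supp}(y^k)$. In stage $k$, replace $\psi$ by

$$\psi_k(y)=\nu|S_k\cup\operatorname{supp}(y)|,$$

and omit resets. The only change in step 1b) is that entries in $S_k$ are always kept. Since $\psi_{k+1}(y^k)=\psi_k(y^k)\ge\psi(y^k)$, relation (4) and Lemma 2.1 remain valid, with $p_\rho$ and $F_\rho$ defined through $\psi_k$.

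**Theorem 4.2.** *Let $\rho_k=\sigma^k\rho_0$. The modified method satisfies $F(y^k)\le K_\sigma\sqrt\kappa\,(F^*+\epsilon_0^2)$ for all large $k$, where $K_\sigma$ depends only on $\sigma$.*

*Proof.* Implied constants in this proof depend only on $\sigma$. Let $P_k=p_{\rho_k}(x^k,y^k)$, and let $k_0$ be the last index with $\rho_k\le1$.

For $k\le k_0$ we have $E_i\ge\frac18(x_i-z_i)^2-4\nu$ if $z_i\ne0$, and $E_i\ge\frac14x_i^2$ otherwise. So (14) gives

$$f(x^k)+\tfrac18\|x^k-z\|^2\le4\Phi.$$

Every index added in stage $k$ has $x_i^2\ge2\nu/\rho_k$, so at most $16\rho_k\Phi/\nu$ of them lie outside $\operatorname{supp}(z)$. Summing over $k\le k_0$ gives $\nu|S_{k_0+1}|=O(\Phi)$. Also $\|d^{k_0}\|^2\le32\Phi+2\sigma\nu s$. Hence $P_{k_0}=O(\Phi)$.

The set $T=\operatorname{supp}(z)\setminus S_{k_0+1}$ satisfies

$$\|z_T\|\le\|x^{k_0}-z\|+\sqrt{2\sigma\nu s}=O(\sqrt\Phi).$$

For every $k\ge k_0$, the vector $d^k$ vanishes on $S_{k_0+1}$. So (5) gives

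$$\rho_k\|d^k\|^2\le\Phi+\sqrt{2\nu s\rho_k}\,\|z_T\|=O(\sqrt{\rho_k}\,\Phi).$$

By (4), $P_{k+1}\le P_k+\frac{\sigma-1}2\rho_k\|d^k\|^2$, and therefore $P_k=O(\sqrt{\rho_k}\,\Phi)$. It remains to apply Lemma 2.1(b) at the first $k$ with $\rho_k\ge\kappa$. ∎

The example in the Appendix shows that the order $\sqrt\kappa$ cannot be improved for this method.

## 5 Bounds for problem (2)

In this section we compare the PD iterates for (2) with $f_s=\min\{f(x):\|x\|_0\le s\}$, where $1\le s\le r\le n$. Put $\alpha=\sqrt{s/r}$, $\tau=\kappa\alpha$ and $\tau'=(\kappa-1)\alpha$.

**Theorem 5.1.**

*(a) If $f\in\mathcal F_\kappa$ and $\rho_0\le\frac18$, then*

$$\limsup_kf(y^k)\le(1+8\sigma\tau)(f_s+\epsilon_0^2),\qquad\inf_kf(y^k)\le(1+384\sigma^2\tau^2)(f_s+2\epsilon_0^2).$$

*(b) For all $\kappa>1$ and $s\le r$ there is a quadratic $f\in\mathcal F_\kappa$ with the following property. Every run started at the origin with $\rho_0\le1$ and $\Upsilon\ge2f(0)$ converges to the origin, which is not a local minimizer of (2), and*

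$$f(y^k)\ge f(0)\ge\Big(1+\tfrac1{60}\min\{\tau',\tau'^2\}\Big)f_s\qquad\text{for all }k.$$

*Proof.* We first prove (a), using a comparison of supports that is standard for hard thresholding [5]. Let $z$ attain $f_s$, and put $\Phi=f_s+\epsilon_0^2$. Take the last $k$ with $\rho:=\rho_k\le1/(8\alpha)$, so that $\kappa/\rho\le8\sigma\tau$, and drop the index $k$.

Let $S$ be the set of $r$ kept indices, $T=\operatorname{supp}(z)\setminus S$ and $S'=S\setminus\operatorname{supp}(z)$. Since $|T|\le\alpha^2|S'|$, we have $\|d_T\|\le\alpha\|x_{S'}\|\le\alpha\|x-z\|$. Therefore

$$\langle d,x-z\rangle=\|d\|^2-\|d_T\|^2+\langle d_T,(x-z)_T\rangle\ge\|d\|^2-2\alpha\|x-z\|^2.$$

So (5) gives $f(x)+\rho\|d\|^2\le\Phi$, and Lemma 2.1(b) yields the first bound.

Next, $\rho\|d\|\le\|\nabla f(x)\|+\epsilon_0\le\sqrt{6\kappa\Phi}$. By smoothness,

$$f(y)\le f(x)+\rho\|d\|^2+\epsilon_0\|d\|+\tfrac\kappa2\|d\|^2\le\Phi+\tfrac12\epsilon_0^2+6(\kappa/\rho)^2\Phi.$$

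This gives the second bound.

We now prove (b). Set

$$\delta=\frac{\kappa-1}{2\kappa}\min\{1,1/\tau'\},\quad a=1+\delta,\quad b=\sqrt{\delta(\kappa-1-\delta)},\quad g=\frac\kappa a,\quad\gamma=\frac{\alpha b}{2a}.$$

Then $a\le\frac32$, $\ \delta(\kappa-1)/2\le b^2\le\kappa/2$ and $\alpha b^2\le\frac12$. In particular, $\gamma<1$ and $b\gamma\le\frac14$.

Let $u_1,u_2,u_3$ be the normalized indicator vectors of disjoint blocks of sizes $r$, $s$ and $\lceil s/\gamma^2\rceil$. Put $q=\gamma u_2+\sqrt{1-\gamma^2}\,u_3$. Let $H$ be the identity on $\{u_1,q\}^\perp$, and let it have the matrix

$$\begin{pmatrix}a&-b\\-b&\kappa-\delta\end{pmatrix}$$

in the basis $(u_1,q)$. This matrix has eigenvalues $1$ and $\kappa$, and $\kappa-\delta=g+b^2/a$.

Define $f(x)=\frac12(x-c)^TH(x-c)$ with $c=(b/a)u_1+q$. Then $\nabla f(0)=-gq\ne0$, so the origin is not a local minimizer. Also $f(\eta u_1)=(g+a\eta^2)/2$. Minimizing $f$ over the multiples of the $s$-sparse vector $u_2$ gives

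$$\frac{f(0)}{f_s}-1\ge\frac{g\gamma^2}{1-\gamma^2+b^2\gamma^2/a}\ge\frac{16}{17}\cdot\frac{\kappa\alpha^2b^2}{4a^3}\ge\frac{\min\{\tau',\tau'^2\}}{60}.$$

It remains to follow the iterates. From $y=\eta u_1$ with $\eta\ge0$, step 1a) gives $x=\eta^+u_1+\zeta q$, where, with $\Delta=(1+\rho)(\kappa+\rho)$,

$$\Delta\eta^+=\rho(\kappa-\delta+\rho)\eta+bg,\qquad\Delta\zeta=\rho b\eta+(a+\rho)g.$$

Step 1b) keeps exactly the first block if $\eta^+>b\zeta/(2a)$. Writing $\eta_\rho=bg/(a(g+\rho))$, we have

$$\Delta\Big(\eta^+-\frac{b\zeta}{2a}\Big)\ge\frac{bg}2+\rho(g+\rho)\Big(\eta-\frac{\eta_\rho}2\Big).$$

The right side is positive if $\eta\ge\eta_\rho/2$, and also if $\eta=0$ and $\rho\le1$. Moreover,

$$\eta^+=(1-\omega)\eta+\omega\eta_\rho,\qquad\omega=\frac{\kappa+\rho a}\Delta\in\Big[\frac1{1+\rho},1\Big].$$

Since $\eta_\rho$ decreases in $\rho$, induction gives $y=\eta u_1$ with $\eta_\rho/2\le\eta\le b/a$ after every BCD step. In particular $f(0)\le f(y)\le\frac32f(0)$, so no reset occurs. Finally, (3) gives $|\eta^+-\eta_{\rho_k}|\le\epsilon_k(1+1/\rho_k)$ at the end of stage $k$. Hence $y^k\to0$. ∎

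**Remark 5.2.** For $\kappa\ge2$ and fixed $\sigma$, the two parts give the worst-case ratio $1+\Theta(\min\{\tau,\tau^2\})$ for the best iterate. For $\tau\ge1$ they give the same order for the limit.

Part (b) also shows that the hypothesis $\|x^*\|_0=r$ in the local optimality theorem of [10, Section 4.1] cannot be removed, even when $\kappa$ is arbitrarily close to one. That the first-order conditions of [10] are weak at points with fewer than $r$ nonzeros was already observed in [7].

## 6 Concluding remarks

In this paper we showed that the local optimality guarantee of the PD method for (1) can be supplemented by an approximation ratio of order $\kappa/\ln^2\kappa$, and by no smaller order. A smaller initial penalty, slower growth, tighter tolerances and the restarts suggested in [10] do not remove the lower bound. Forbidding deletions lowers the order to $\sqrt\kappa$.

The lower bounds also apply to the constrained framework of [10], which contains our instances. The upper bounds are proved only without further constraints. We have not optimized the constants, and these worst-case results do not conflict with the experiments in [10].

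Three questions remain open. For least squares we determined the ratio only up to a factor $\kappa^{o(1)}$. Theorems 3.2 and 4.1 differ by a factor of order $\sigma^2$, which matters if $\sigma$ grows with $\kappa$. For (2) with $\kappa\ge2$ and $\tau<1$, we know only that the worst-case relative excess at the limit has order between $\tau^2$ and $\tau$.

## Appendix

Here we show that no penalty sequence gives a ratio below $\frac23\sqrt\kappa$ for (1), with or without deletions, when the starting point and $x^{\rm feas}$ are the origin. No bound on $\rho_{k+1}/\rho_k$ is needed.

Let $n=\lceil\sqrt\kappa\rceil$, $c=(1,\dots,1)^T/\sqrt n$ and $\nu=\kappa/(4n)$. Take $C=\{x:\langle c,x\rangle=1\}$ in (6). From $y=0$, step 1a) gives $x=\kappa c/(\kappa+\rho)$. Thus $\rho x_i^2\le\nu$ for every $\rho>0$, and $y$ never leaves the origin. However, $F(0)=\kappa/2$, while $z=(\sqrt n,0,\dots,0)^T\in C$ satisfies

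$$F(z)=\frac{n-1}2+\frac\kappa{4n}\le\frac34\sqrt\kappa.$$
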